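# Properly Learning Stochastic Perceptrons: Hardness Under a Markov Chain and a Dichotomy for Blocking Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchand and Hadjifaradji (1994) state that stochastic perceptrons with weights in $\{-1,0,+1\}$ can be PAC learned, by hypotheses with such weights, under any k-blocking distribution with known blocking sets. We show that, unless NP = RP, no algorithm achieves this for $k=2$. Reaching inverse-polynomial error is hard under one explicit sequence of first order Markov chains, even if the target is deterministic and the hypothesis may use any activation function. We then determine which dependencies can be tolerated. Fix a bound on the integer weights and a class of graphs closed under subgraphs, and assume NP ≠ RP. Perceptrons with monotonic activation are properly learnable under all strictly positive distributions with a given dependency graph in the class if and only if the class has bounded *vertex integrity*. For k-blocking distributions, the condition is $k\le 1$.

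## 1 INTRODUCTION

A standard response to a hardness result in the PAC model (Valiant, 1984) is to restrict the input distribution. Perceptrons with discrete weights are a good example. Finding binary weights is NP-hard when the distribution is arbitrary (Pitt and Valiant, 1988), whereas positive results are available for independent inputs (Golea and Marchand, 1993). It is natural to ask how much dependence a learner can tolerate.

Marchand and Hadjifaradji (1994) proposed an answer for probabilistic concepts (Kearns and Schapire, 1994). They call a distribution *k-blocking* when each variable is screened from the rest by at most $k$ others. Their Theorem 1 states that, for fixed $k$ and known blocking sets, stochastic perceptrons with ternary weights are learnable in polynomial time. Their hypothesis is a ternary weight vector followed by a look-up table. The proof, however, takes each assignment of a variable and its blocking set to have probability at least $\alpha^{k+1}$ when the marginals are at least $\alpha$. This can fail for correlated variables, which raises the question of whether another algorithm could deliver the stated result.

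The later work known to us does not decide this. The Isotron and its variants (Kalai and Sastry, 2009; Kakade et al., 2011) learn these targets under any distribution, but return real weights. Recent algorithms for graphical models (Chandrasekaran et al., 2026) assume high temperature and return polynomials. The hardness of reconstructing a threshold function from its Chow parameters (Diakonikolas and Pavlou, 2019) concerns exact reconstruction. Finally, reductions in the style of Pitt and Valiant write the instance into a list of examples. Under a Markov chain, the beginning of one example can be spliced to the end of another, and a reduction must label all these mixtures without knowing the solution.

Our main contribution is to locate the boundary, assuming NP ≠ RP and that the dependency graph is given. Theorem 1 shows that the result of Marchand and Hadjifaradji cannot be recovered with their hypotheses, even under a known first order Markov chain. Theorem 2 shows that disjoint paths and disjoint stars remain hard when a monotonic hypothesis may use integer weights up to any fixed bound. Both theorems concern inverse-polynomial error, and both use inhomogeneous distributions with some exponentially small transition probabilities. Theorem 3 gives a polynomial time algorithm whenever deleting boundedly many variables leaves components of bounded size, however strong the correlations are. Together these results classify all graph classes closed under subgraphs (Theorem 4).

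## 2 DEFINITIONS

The instance space is $\{-1,+1\}^n$. An example of a p-concept $c$ is a point $\mathbf x$ drawn from $D$, together with a bit $\sigma$ that equals 1 with probability $c(\mathbf x)$. The error of a hypothesis is $err(h,c)=\mathrm E_D|h(\mathbf x)-c(\mathbf x)|$. We write $\mathbf 1[\cdot]$ for an indicator.

For an integer $W\ge1$, a *$W$-perceptron* is a p-concept
$$c(\mathbf x)=f(\mathbf w\cdot\mathbf x),\qquad \mathbf w\in\{-W,\dots,W\}^n,$$
where $f:\mathbb Z\to[0,1]$ is nondecreasing. Nonincreasing activations are covered by negating $\mathbf w$. The perceptron is *ternary* if $W=1$, and *deterministic* if $f$ takes only the values 0 and 1. A *table hypothesis* is a function $g(\mathbf w\cdot\mathbf x)$ with ternary $\mathbf w$ and arbitrary $g:\mathbb Z\to[0,1]$. Hypotheses are returned as a weight vector and a table of values.

**Definition 1** *An algorithm PAC learns a class $C$ by a class $H$ under a family of distributions if, for each target $c\in C$, each $D$ in the family and all $\epsilon,\delta\in(0,1)$, it runs in time polynomial in $(n,1/\epsilon,1/\delta)$ and, with probability at least $1-\delta$, returns $h\in H$ with $err(h,c)<\epsilon$. It is* proper *if $H=C$.*

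## 3 BLOCKING GRAPHS

A set $B$ of variables other than $x_i$ is a *blocking set* for $x_i$ if, given $\mathbf x_B$, the variable $x_i$ is independent of the remaining ones. A distribution is *k-blocking* if each variable has a blocking set of size at most $k$. We consider strictly positive distributions, so that all conditional probabilities are defined.

**Definition 2** *A graph $G$ on the variables is a* blocking graph *for a strictly positive $D$ if the neighbors of each variable form a blocking set for it.*

The learner always receives a blocking graph. The following facts are instances of the Hammersley–Clifford theorem.

**Property 1** *A strictly positive $D$ is k-blocking iff it has a blocking graph of maximum degree at most $k$. If $G$ is a blocking graph and $S$ is a set of variables, then the components of $G-S$ are mutually independent given $\mathbf x_S$.*

**Proof:** Expand $\ln D(\mathbf x)$ as a multilinear polynomial. A set $B$ is blocking for $x_i$ iff the log-odds of $x_i$, given all other variables, depend only on $\mathbf x_B$. This holds iff $B$ contains every variable that shares a monomial with $x_i$. Sharing a monomial is a symmetric relation. Hence, given blocking sets, we obtain a blocking graph by joining two variables when each lies in the set of the other. This proves the first claim. Every monomial is a clique of every blocking graph, so $D$ factorizes over the components of $G-S$ once $\mathbf x_S$ is fixed. $\square$

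The parameter that governs learning is due to Barefoot, Entringer and Swart (1987).

**Definition 3** *The* vertex integrity *of $G$ is the minimum, over vertex sets $S$, of $|S|$ plus the size of the largest component of $G-S$.*

All graph classes below are closed under relabeling the vertices.

**Property 2** *A class that is closed under subgraphs and has unbounded vertex integrity contains all disjoint unions of paths or all disjoint unions of stars.*

**Proof:** Fix $t\ge3$ and let $b=t^t$. By breadth-first search, a connected graph on $b$ vertices contains a path or a star on $t$ vertices. Take a graph in the class with vertex integrity above $2tb+b$, and a maximal family of disjoint connected $b$-vertex subgraphs of it. Deleting the family leaves components of size less than $b$, so the family has at least $2t$ members. The class therefore contains $t$ disjoint $t$-vertex paths or $t$ disjoint $t$-vertex stars. One alternative holds for infinitely many $t$, and closure under subgraphs finishes the proof. $\square$

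## 4 HARDNESS UNDER A MARKOV CHAIN

Both of our reductions end with the following form of the argument of Pitt and Valiant (1988). We say that $h$ *fits* a set of labeled points if it differs from the label by less than $1/2$ at each of them.

**Lemma 1** *Suppose that each instance $I$ of an NP-hard promise problem yields, in polynomial time and with $n\ge|I|^{\Omega(1)}$:*

- *an efficiently samplable distribution $D_0$, and a strictly positive distribution $D\ge(1-n2^{-n})D_0$ with a blocking graph;*
- *a polynomial time 0/1 labeling of the support of $D_0$;*
- *a list $\mathcal T$ of points, each of $D_0$-probability at least $p=1/\mathrm{poly}(n)$.*

*Suppose that, for yes-instances, a deterministic ternary perceptron agrees with the whole labeling and that, for no-instances, no member of $H$ fits $\mathcal T$. Here $H$ is the class of table hypotheses or of $W$-perceptrons. If deterministic ternary perceptrons are PAC learnable by $H$ under the distributions $D$, then NP = RP.*

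**Proof:** Run the learner for its allotted time with $\epsilon=p/4$ and $\delta=1/4$, on labeled points drawn from $D_0$. Accept iff it returns a member of $H$ that fits $\mathcal T$. No-instances are never accepted. For a yes-instance, the sample is within variation distance $\mathrm{poly}(n)2^{-n}$ of a sample of the perceptron under $D$. Each point of $\mathcal T$ has $D$-probability at least $p/2$, so a hypothesis of error below $\epsilon$ fits $\mathcal T$. We thus accept with probability at least $3/4-o(1)$. $\square$

We reduce from one-in-three satisfiability (Schaefer, 1978), which asks for an assignment making exactly one of the three literals of each clause true. The *symbols* are the literals and two constants $\mathsf F,\mathsf T$. We number them $0,\dots,m-1$. An *equation* is a triple $e=(a_1,a_2,a_3)$ of symbols with a right-hand side $r(e)$. It requires
$$z_1(a_1)+z_2(a_2)+z_3(a_3)=r(e) \tag{1}$$
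of three unknown 0/1 functions on the symbols. The equations are:

- the eight triples in $\{\mathsf F,\mathsf T\}^3$, with $r(e)$ equal to the number of $\mathsf T$'s;
- $(\ell,\neg\ell,\mathsf F)$, $(\mathsf F,\neg\ell,\ell)$ and $(\ell,\mathsf F,\neg\ell)$ for each literal $\ell$, with $r(e)=1$;
- the clauses, with $r(e)=1$.

The first group fixes the constants. The second then forces $z_1=z_2=z_3$ and $z_1(\neg\ell)=1-z_1(\ell)$. Hence the system is solvable iff the formula is a yes-instance.

Our distribution is built from thermometer codes, which we call *registers*. A register is a run of consecutive variables cut into segments. In state $i\ge0$, its first $i$ segments are $+1$ and the others are $-1$. Under $D_0$ the registers take independent, uniformly distributed states.

This is a first order Markov chain: inside a register, a $-1$ is always followed by $-1$, and a $+1$ is preceded only by $+1$'s. We obtain a strictly positive chain $D\ge(1-n2^{-n})D_0$ by replacing each step, with probability $2^{-n}$, by a fair coin.

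Given $\mathbf w$, let $S_X(i)$ be the total weight on the first $i$ segments of register $X$. The *score* of a tuple of states is the sum of the corresponding $S_X$, and
$$\mathbf w\cdot\mathbf x=2\,\mathrm{score}-\textstyle\sum_jw_j .$$
An integer function arises, up to an additive constant, as the $S_X$ of ternary weights iff each increment is at most the length of its segment in absolute value.

Put $K=20m^3$, $B=100K$ and $A_i(a)=10\,a\,m^{i-1}$. There are seven *working* registers. In each, state 0 is *idle* and the first segment has length $200B$. The other states are *active* and carry the values below, where $z_1,z_2,z_3$ stand for a solution of the system.

| register | active states | value | length of later segments |
|---|---|---|---|
| $R$, $R'$ | integers $y\in[-9K,9K]$ | $y$ | 1 |
| $Q$ | even integers $y\in[-3K,3K]$ | $y$ | 2 |
| $V_i$, $i=1,2,3$ | symbols $a$ | $A_i(a)+z_i(a)$ | $10m^{i-1}+1$ |
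| $E$ | all triples $e=(a_1,a_2,a_3)$ | $5\cdot\mathbf 1[e\text{ is not an equation}]-\sum_iA_i(a_i)$ | 15 |

States are listed in increasing order, triples being ordered by $\sum_iA_i(a_i)$. This sum takes each of the values $0,10,\dots,10(m^3-1)$ once. We think of $R$ as a fine ruler and of $Q$ as a ruler too coarse to measure $z_i(a)$.

An eighth register, the *selector*, has segments of length $200B$ and nine states. Each state names a *test*, which consists of a set $U$ of working registers and a threshold $t$:

- $\{R,R'\}$, $\{R,Q\}$, $\{R,E\}$ and the three sets $\{Q,V_i\}$, each with $t=0$;
- $\{V_1,V_2,V_3,E\}$, with $t=1$, $2$ or $3$.

Note that $n$ is polynomial in $m$ and that $D$ depends only on $m$.

Give the working registers the distinct tags $\tau_X=1,2,4,\dots,64$. A tuple of states with selected test $(U,t)$ receives label 1 iff
$$\sum_{X\text{ active}}\bigl(B\tau_X+\text{value of }X\bigr)-B\sum_{X\in U}\tau_X-t\ \ge\ 0. \tag{2}$$
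Although (2) mentions a solution, it can be evaluated without one.

**Lemma 2** *There is a labeling of the support of $D_0$, computable in polynomial time from the formula, that agrees with (2) for every solution of the system. If a solution exists, a deterministic ternary perceptron computes this labeling.*

**Proof:** The values and $t$ contribute at most $25K+3<B$ in absolute value. So the tags decide the label unless the set of active registers is exactly $U$. In that case, consider the selected test.

The three tests containing $R$ do not involve the solution. For $\{Q,V_i\}$ the label is $\mathbf 1[y+A_i(a)\ge0]$, because $y+A_i(a)$ is even.

For the last three tests, suppose first that the triple in $E$ differs from the symbols in $V_1,V_2,V_3$. The values then sum to a known nonzero multiple of 10 plus a number in $[0,8]$, and the sign of that multiple decides the label. If the triple $e$ matches the symbols, the label is $\mathbf 1[r(e)\ge t]$ when $e$ is an equation, and 1 otherwise.

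These rules define the labeling for every formula. Given a solution, the left side of (2) is a sum of one integer function per register, and each increment is bounded by the length of its segment. It is therefore a score of ternary weights, up to a constant. $\square$

We next show that the limited weights force a hypothesis to contain a solution, whatever its activation function is.

**Lemma 3** *If a table hypothesis fits the support of $D_0$, then the system (1) is solvable.*

**Proof:** We use only the fact that tuples with equal scores under the hypothesis have equal labels. When we use a test, it is selected and all working registers outside it are idle. We refer to active states by their names in the table.

Two states $y_1<y_2$ of $R$ receive different labels in test $\{R,R'\}$ when $R'$ is in state $-y_2$. So $S_R$ is injective on the active states. Its increments lie in $\{-1,0,+1\}$, so they all equal $+1$ or all equal $-1$. Negating $\mathbf w$ if necessary, we have $S_R(y)=y+\text{const}$.

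Now consider a test $\{Y,X\}$ in which $Y$ is a ruler of step $d$ with $S_Y(y)=y+\text{const}$. Suppose that the label is $\mathbf 1[y+v(\xi)\ge0]$, where $\xi$ is the state of $X$ and $v(\xi)\in d\mathbb Z$. Suppose also that, for some $N$, we have $|v|\le N$, the function $S_X$ varies by at most $2N$ on active states, and the ruler covers $[-3N,3N]$. We claim that
$$S_X(\xi)\equiv S_X(\xi')\pmod d\quad\Longrightarrow\quad S_X(\xi)-v(\xi)=S_X(\xi')-v(\xi'). \tag{3}$$
Let $\Delta=S_X(\xi)-S_X(\xi')$. Both $(-v(\xi),\xi)$ and $(-v(\xi)+\Delta,\xi')$ are pairs of active states, and they have the same score. The first has label 1, hence so does the second. This gives $\Delta\ge v(\xi)-v(\xi')$. Exchanging $\xi$ and $\xi'$ gives the reverse inequality and proves (3).

Apply (3) to $\{R,Q\}$ and $\{R,E\}$, with $d=1$ and $N=3K$. It shows that $S_Q$ and $S_E$ equal the tabulated values up to constants. We may then apply (3) to $\{Q,V_i\}$, with $d=2$, $N=K$ and $v=A_i$. It shows that $S_{V_i}(a)-A_i(a)$ depends only on the parity $\chi_i(a)$ of $S_{V_i}(a)$.

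Place an equation $e=(a_1,a_2,a_3)$ in $E$ and its symbols in $V_1,V_2,V_3$, and select the test with threshold $t\in\{1,2,3\}$. The terms $A_i(a_i)$ cancel. Thus the score, and with it the label $\mathbf 1[r(e)\ge t]$, depends only on $t$ and $(\chi_1(a_1),\chi_2(a_2),\chi_3(a_3))$. So equations with the same three parities have the same right-hand side.

The constant equations now show that $\chi_i(\mathsf F)\ne\chi_i(\mathsf T)$. Set $z_i(a)=\mathbf 1[\chi_i(a)=\chi_i(\mathsf T)]$. Each equation has the same parities as the constant triple with $\mathsf T$ exactly where $z_i(a_i)=1$. Their right-hand sides are therefore equal, which is (1). $\square$

**Theorem 1** *There is an explicit sequence of strictly positive, inhomogeneous, first order Markov chains under which deterministic ternary perceptrons are not PAC learnable by table hypotheses, unless NP = RP. This holds even if the learner knows the chain.*

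**Proof:** The distribution $D_0$ is uniform on polynomially many points. Let $\mathcal T$ consist of all of them, and combine lemmas 1, 2 and 3. $\square$

These chains are 2-blocking. Hence the case $k=2$ of the theorem of Marchand and Hadjifaradji would imply NP = RP.

## 5 HARDNESS UNDER FORESTS

To complete the negative side we must also handle stars, and hypotheses with larger weights than the target. We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(v,v')$. An assignment of letters to vertices satisfies $e$ if $\pi_e$ sends the letter of $v$ to that of $v'$. For each $q$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where every assignment satisfies less than a fraction $1/q$.

We first turn this into a separation problem for sets of constant size. The final decoding from short lists is standard (see Arora et al., 1997). Write $z(A)=\sum_{v\in A}z_v$.

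**Lemma 4** *For each $q\ge2$ there is an $r$ such that, given disjoint families $P,N$ of $r$-subsets of $\{1,\dots,m\}$, it is NP-hard to distinguish the following cases.*

- *Yes: some $z\in\{-1,0,1\}^m$ has $z(A)\ge1$ on $P$ and $z(A)\le0$ on $N$.*
- *No: there is no $Z\in\{0,\dots,q\}^m$ with $Z(A)>Z(A')$ for all $A\in P$ and $A'\in N$.*

**Proof:** Given a Label Cover instance, take an unknown $u$ and an unknown $y_{v,a}$ for each vertex and letter. Give each of these unknowns $y$, including $u$, a twin $\bar y$. Add a padding unknown $o$. The *equality forms* are
$$y+\bar y,\qquad \bar u+\sum_a y_{v,a},\qquad \bar y_{v',b}+\sum_{a\in\pi_e^{-1}(b)}y_{v,a},$$
taken over all twins, all vertices $v$, and all edges $e=(v,v')$ and letters $b$, respectively. The *inequality forms* are the single unknowns $y_{v,a}$.

View sums of unknowns as multisets. The negative multisets are the empty one and $q\ell$ for each equality form $\ell$. The positive multisets are $u$ and $u+q\ell$ for each form $\ell$ of either kind. The multiplicity of $u$ modulo $q$ shows that no multiset is both. Pad each multiset with $o$ to size $r=q(|\Sigma|+1)+1$.

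The ground set consists of $(q+1)r$ copies of each unknown. Let $P$ (respectively $N$) contain all $r$-sets of copies that project onto a positive (respectively negative) multiset. These families have polynomial size.

If all edges can be satisfied, set $u=1$ and $o=0$, let $y_{v,a}$ indicate the letter of $v$, and set $\bar y=-y$. Giving each copy the value of its unknown yields the yes case.

Conversely, suppose that $Z\in\{0,\dots,q\}^m$ separates $P$ from $N$. Each unknown has $r$ copies on which $Z$ is constant. Assign to the unknown this constant minus the constant chosen for $o$. Every multiset can be realized on the chosen copies, so every positive multiset now has a larger sum than every negative one.

In particular $0<u\le q$. From $u+q\ell>0$ we get $\ell\ge0$ for all forms. From $q\ell<u$ we get $\ell=0$ for equality forms. Hence each list $\{a:y_{v,a}>0\}$ has between 1 and $q$ letters, and $\pi_e$ maps the list of $v$ into that of $v'$. Choosing letters uniformly from the lists satisfies each edge with probability at least $1/q$. $\square$

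We now hide these sets in a product distribution, where every combination of *items* can occur. Let $\varphi(v)=(v,v^2,\dots,v^r)$ and $\varphi(A)=\sum_{v\in A}\varphi(v)$. By Newton's identities, $\varphi(A)$ determines an $r$-set $A$. Let $e_0,\dots,e_4$ be the standard basis of $\mathbb Z^5$.

Each item has a *signature* in $\mathbb Z^5\times\mathbb Z^r$. In the yes case it also has a *residue*. Below, $v$ ranges over $1,\dots,m$ and $A$ over $P\cup N$.

| item | signature | residue |
|---|---|---|
| $a_v$ | $(e_1,\varphi(v))$ | $3z_v$ |
| $a'_v$ | $(e_2,-\varphi(v))$ | $0$ |
| $b_A$ | $(e_3,-\varphi(A))$ | $-3$ on $P$; $\;-3z(A)-1$ on $N$ |
| $b'_A$ | $(e_4,\varphi(A))$ | $0$ on $P$; $\;-1$ on $N$ |
| $s_1$ | $(e_0-e_1-e_2,0)$ | $-4$ |
| $s_2$ | $(e_0-re_1-e_3,0)$ | $0$ |
| $s_3$ | $(e_0-re_2-e_4,0)$ | $0$ |
| $s_4$ | $(e_0-e_3-e_4,0)$ | $2$ |
| $\rho$ | $(0,0)$ | $7$ |

Call a set of items *critical* if its signatures sum to $(e_0,0)$. Such a set contains exactly one $s_i$. This fixes how many items of the kinds $a,a',b,b'$ it contains, and the last $r$ coordinates force their indices to match. The critical sets are therefore the following ones, with or without $\rho$.

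| set | label | total residue in the yes case |
|---|---|---|
| $T_1(v)=\{s_1,a_v,a'_v\}$ | $0$ | $3z_v-4$ |
| $T_2(A)=\{s_2,b_A\}\cup\{a_v:v\in A\}$ | $\mathbf 1[A\in P]$ | $3z(A)-3$ on $P$; $\;-1$ on $N$ |
| $T_3(A)=\{s_3,b'_A\}\cup\{a'_v:v\in A\}$ | $\mathbf 1[A\in P]$ | $0$ on $P$; $\;-1$ on $N$ |
| $T_4(A)=\{s_4,b_A,b'_A\}$ | $\mathbf 1[A\in N]$ | $-1$ on $P$; $\;-3z(A)$ on $N$ |

Critical sets containing $\rho$ receive label 1. In the yes case every total in the table is at least $-7$, and a critical set has label 1 exactly when its total residue is nonnegative.

**Theorem 2** *Fix $W\ge1$. Unless NP = RP, deterministic ternary perceptrons are not PAC learnable by $W$-perceptrons under the strictly positive distributions whose given blocking graph is a disjoint union of paths. The same holds for disjoint unions of stars.*

**Proof:** Take $q=7W$ in lemma 4, and let $J$ be the number of items. Put $B=10Jrm^r$. As in the classical reductions to subset sum, encode a vector $\mathbf s\in\mathbb Z^{r+5}$ by $\langle\mathbf s\rangle=\sum_{i=1}^{r+5}\mathbf s_iB^i$.

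Represent $\rho$ by a tree on 7 variables, and each other item by a tree on $B^{r+6}$ variables. The trees may be all paths or all stars. Under $D_0$ each tree is, independently, all $+1$ with probability $1/J$ and all $-1$ otherwise. Under $D$ the roots have the same law, and each other variable copies its parent except with probability $2^{-n}$. Then $D$ is strictly positive, has the forest as a blocking graph, and satisfies $D\ge(1-n2^{-n})D_0$.

Identify a point of the support of $D_0$ with the set $T$ of items that are $+1$. Let $\mathcal T$ be the critical sets, labeled as above. Each has probability at least $J^{-r-3}/4$. For any other $T$, the total signature minus $(e_0,0)$ is a nonzero vector with entries in $(-B,B)$. Its code is thus a nonzero multiple of $B$. We give $T$ label 1 iff this code is positive. None of the labels depends on $z$.

In the yes case, give each tree a total weight equal to the code of its signature plus its residue. The trees are large enough for this to be done with ternary weights. The total residue of any set is less than $B$ in absolute value. Hence $T$ has label 1 iff its weight is at least $\langle(e_0,0)\rangle$, and the labeling is that of a deterministic ternary perceptron.

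Now suppose that a $W$-perceptron fits $\mathcal T$, and let $u(\cdot)$ denote its total weight on an item or a set of items. By monotonicity there is an integer $\theta$ such that a critical set $T$ has label 1 iff $u(T)\ge\theta$. Since $u(\rho)\le7W$, the labels of $T_1(v)$ and $T_1(v)\cup\{\rho\}$ give
$$\theta-7W\le u(T_1(v))<\theta .$$
So the integers $Z_v=u(a_v)+u(a'_v)$ lie in a common interval of length at most $q$. Moreover,
$$u(T_2(A))+u(T_3(A))-u(T_4(A))=Z(A)+u(s_2)+u(s_3)-u(s_4).$$
The left side is above $\theta$ for $A\in P$ and below $\theta$ for $A\in N$. Thus $Z$ separates $P$ from $N$. All the sets have size $r$, so we may shift $Z$ into $\{0,\dots,q\}^m$. This excludes the no case, and lemma 1 applies. $\square$

## 6 LEARNING UNDER BOUNDED VERTEX INTEGRITY

Fix $s,W\ge1$, and let the target be the $W$-perceptron $f(\mathbf w^*\cdot\mathbf x)$. Suppose that $S$ witnesses vertex integrity at most $s$. The *blocks* are the components of $G-S$, together with $S$ itself if it is nonempty. We fix an order on the variables of each block, and write $\mathbf x_j,\mathbf w_j$ for the restrictions to block $j$. A *context* $\omega$ is a value of $\mathbf x_S$. By property 1, the blocks are independent in each context.

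The influence of a single variable may be impossible to estimate, because that variable may almost never change on its own. Our algorithm will instead exchange the values of two whole blocks. We use the parameters
$$L=2sW,\qquad \eta=\frac{\epsilon^2}{100\,n2^s},\qquad \Lambda=\ln\frac{2n}{\eta},$$
$$\gamma=\frac1{4n}\Bigl(\frac{\eta}{2n}\Bigr)^{L+1},\qquad \beta=\frac{\gamma}{2n}\Bigl(\frac{\eta^2}{2n}\Bigr)^{10L}.$$

In the next three lemmas, the blocks are independent under a distribution $\mu$. Block $j$ has support $\Omega_j$, and each of its values has probability at least $\eta$. We put $Z_j=\mathbf w^*_j\cdot\mathbf x_j$ and $Z=\sum_jZ_j$. Changing one block changes $Z$ by at most $L$.

**Lemma 5** *If $\Pr(Z\ge\theta)=p$, then $\Pr(\theta\le Z<\theta+L)\ge p(1-p)/n$. This does not require the lower bound $\eta$.*

**Proof:** Draw $\mathbf x,\mathbf x'$ independently, and turn $\mathbf x$ into $\mathbf x'$ one block at a time. This produces at most $n$ points, each with law $\mu$. With probability $p(1-p)$ we have $Z(\mathbf x)<\theta\le Z(\mathbf x')$. The first point with $Z\ge\theta$ then has $Z<\theta+L$. A union bound finishes the proof. $\square$

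Write $\partial f(\theta)=f(\theta)-f(\theta-1)$. Call an integer $\theta$ *visible* if $\partial f(\theta)\ge\gamma$ and $\gamma\le\Pr(Z\ge\theta)\le1-\gamma$. For distinct blocks with $\Omega_i=\Omega_j$ and for $a,a'\in\Omega_i$, define the *swap influence*
$$\mathrm{Sinf}(i,j,a,a')=\Pr(\sigma=1\mid\mathbf x_i=a,\mathbf x_j=a')-\Pr(\sigma=1\mid\mathbf x_i=a',\mathbf x_j=a).$$

The next lemma shows that small swap influences imply an *exact* symmetry of every visible threshold. We will therefore be able to compose many swaps without accumulating error. The partial sum argument, and its use to detect symmetric variables, are adapted from the membership query algorithm of Abasi, Abdi and Bshouty (2014).

**Lemma 6** *Let $\theta$ be visible and let $\Omega_i=\Omega_j$. If exchanging the values of blocks $i$ and $j$ changes $\mathbf 1[Z\ge\theta]$ at some point $\mathbf x^\circ$ of the support, then $|\mathrm{Sinf}(i,j,\mathbf x^\circ_i,\mathbf x^\circ_j)|\ge\gamma\beta$.*

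**Proof:** Let $R=Z-Z_i-Z_j$. The hypothesis implies $|Z(\mathbf x^\circ)-\theta|\le2L$. Take any $\mathbf x$ in the support with $\theta\le Z(\mathbf x)<\theta+L$. Then $\Delta=R(\mathbf x^\circ)-R(\mathbf x)$ satisfies $|\Delta|\le5L$. It is the sum, over $l\ne i,j$, of the integers $Z_l(\mathbf x^\circ)-Z_l(\mathbf x)\in[-L,L]$.

Choose a minimal subfamily of these terms with sum $\Delta$. Order it by taking a positive term when the current sum is at most 0 and a negative term otherwise, for as long as this is possible. The remaining terms share one sign. All partial sums therefore lie in $[-5L,5L]$. By minimality they are distinct, the empty sum included, so there are at most $10L$ terms.

Copying these blocks from $\mathbf x^\circ$ maps $\mathbf x$ to a point with $R=R(\mathbf x^\circ)$. The probability of this point is at least $\eta^{10L}\mu(\mathbf x)$. Since $|\Omega_l|\le1/\eta$, each point has at most $(2n/\eta)^{10L}$ preimages. By lemma 5, the points $\mathbf x$ have total mass at least $\gamma/(2n)$. Hence $\Pr(R=R(\mathbf x^\circ))\ge\beta$.

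Let $t,t'$ be the values of $Z_i+Z_j$ at $\mathbf x^\circ$ before and after the exchange. By independence, the swap influence equals $\mathrm E[f(R+t)-f(R+t')]$. The difference never changes sign, since $f$ is monotonic. At $R=R(\mathbf x^\circ)$ its absolute value is at least $\partial f(\theta)\ge\gamma$. $\square$

Symmetry alone is not enough. A threshold may lie far in the tail of $Z$ in one context, and permuting the weights could move much of the mass across it. To prevent this we need a certificate for small tails that is additive over the blocks. Cramér's tilting argument shows that the Chernoff bound is accurate enough.

**Lemma 7** *If $\theta$ is an integer with $\Pr(Z\ge\theta)<\gamma$, then $\mathrm E\,e^{\lambda(Z-\theta)}\le\eta/(2n)$ for some $\lambda\in[0,\Lambda]$.*

**Proof:** If $\theta>\max Z$, take $\lambda=\Lambda$. Otherwise let $\mu_\lambda$ be the product distribution proportional to $e^{\lambda Z}\mu$. Under $\mu_\Lambda$, each $Z_j$ misses its maximum with probability at most $e^{-\Lambda}/\eta=1/(2n)$. So $\mu_\Lambda(Z\ge\theta)\ge1/2$. By continuity, $\mu_\lambda(Z\ge\theta)=1/2$ for some $\lambda\in[0,\Lambda]$. Lemma 5 gives
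$$\frac1{4n}\le\mu_\lambda(\theta\le Z<\theta+L)\le\frac{e^{\Lambda L}\,\gamma}{\mathrm E\,e^{\lambda(Z-\theta)}},$$
and $4ne^{\Lambda L}\gamma=\eta/(2n)$. $\square$

This leads to the following algorithm. Counting blocks by type, as in step 5, is a standard device for graphs of bounded vertex integrity (see Gima et al., 2022). Each step uses fresh examples.

### Algorithm LearnBySwaps$(n,\epsilon,\delta,G)$

1. Find $S$ by exhaustive search.

2. Estimate the probability of each context to within $\eta$, and keep those with estimate at least $2\eta$. In each kept context $\omega$, do the same for the conditional probabilities of the values of each block $j$. Call the set of kept values $\Omega_{\omega j}$. Let $\mu_\omega$ be $D$ conditioned on $\omega$ and on all blocks taking kept values.

3. Say that blocks $i,j$ have the same *shape* if $\Omega_{\omega i}=\Omega_{\omega j}$ for every kept $\omega$. For each such pair, estimate all swap influences under all $\mu_\omega$ to within $\gamma\beta/3$. Join $i$ and $j$ if every estimate is below $\gamma\beta/2$ in absolute value. Call the resulting connected components *classes*.

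4. Let $\Gamma$ be the set of multiples of $1/(nW)$ in $[-\Lambda,\Lambda]$. For each kept $\omega$, each $\lambda\in\Gamma$, each block $j$ and each weight pattern $\mathbf v$ for that block, compute a multiple $\psi_{\omega\lambda j}(\mathbf v)$ of $1/n$ that is within $1/n$ of $\ln\mathrm E_{\mu_\omega}e^{\lambda\mathbf v\cdot\mathbf x_j}$.

5. Try every choice of two numbers $\lambda_\omega^+,\lambda_\omega^-\in\Gamma$ per kept context. The *profile* of $\mathbf w\in\{-W,\dots,W\}^n$ consists of:

   (a) the number of blocks in each class that carry each weight pattern;

   (b) the sums $\sum_j\psi_{\omega\lambda j}(\mathbf w_j)$, for each kept $\omega$ and $\lambda\in\{\lambda_\omega^+,\lambda_\omega^-\}$.

   By dynamic programming over the blocks, list one vector for each attainable profile.

6. For each listed $\mathbf w$, fit a nondecreasing $g:\mathbb Z\to[0,1]$ to the pairs $(\mathbf w\cdot\mathbf x,\sigma)$ by least squares (isotonic regression). Return the hypothesis $g(\mathbf w\cdot\mathbf x)$ of smallest empirical squared loss.

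**Theorem 3** *Fix $s$ and $W$. Algorithm* **LearnBySwaps** *properly PAC learns $W$-perceptrons under every strictly positive distribution with a given blocking graph of vertex integrity at most $s$. Its running time is polynomial, with an exponent that depends on $s$ and $W$.*

**Proof:** *Sampling.* When the estimates of step 2 are accurate, kept events have probability at least $\eta$ and discarded ones at most $3\eta$. The total discarded mass is at most $6n2^s\eta$. Each $\mu_\omega$ satisfies the assumptions of lemmas 5 to 7, and it can be sampled by rejection with acceptance probability at least $\eta/2$.

Step 3 conditions on events of $\mu_\omega$-probability at least $\eta^2$. For step 4 it suffices to know the probabilities of the block values to within a factor $e^{\pm1/(4n)}$. By Hoeffding's inequality (Hoeffding, 1963), polynomially many examples make all estimates accurate with probability at least $1-\delta/2$. We assume from now on that they are accurate.

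*Running time.* Blocks with the same shape and the same target weights have zero swap influences, so they are joined. The number of classes is therefore bounded by a constant depending on $s$ and $W$. (The algorithm may stop if it finds more.) A profile thus has constant dimension. It is a sum of one contribution per block, and each coordinate of a partial sum has polynomially many possible values. There are at most $2^s$ contexts and $\Gamma$ has polynomial size. Hence step 5 takes polynomial time.

*The list contains a good vector.* For each kept $\omega$, consider the integers $\theta\in(-nW,nW]$. Let $\theta^+$ be the least one with $\mu_\omega(Z\ge\theta)<\gamma$, and let $\theta^-$ be the greatest one with $\mu_\omega(Z<\theta)<\gamma$. If either does not exist, the corresponding $\lambda$ is arbitrary and the corresponding case below is empty.

Apply lemma 7 to $Z$ at $\theta^+$, and to $-Z$ at $1-\theta^-$. Rounding $\lambda$ toward zero into $\Gamma$ changes the expectation by a factor of at most $e^2$. We obtain $\lambda_\omega^+\ge0\ge\lambda_\omega^-$ in $\Gamma$ such that
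$$\mathrm E\,e^{\lambda_\omega^+(Z-\theta^+)}\le\frac{e^2\eta}{2n},\qquad \mathrm E\,e^{\lambda_\omega^-(Z-\theta^-+1)}\le\frac{e^2\eta}{2n}.$$

For this choice, step 5 lists a vector $\mathbf w$ with the same profile as $\mathbf w^*$. By part (b) of the profile, the logarithms of the moment generating functions of $\mathbf w\cdot\mathbf x$ and $Z$ differ by at most 2 at $\lambda_\omega^\pm$. Markov's inequality gives
$$\mu_\omega(\mathbf w\cdot\mathbf x\ge\theta^+)\le28\eta,\qquad \mu_\omega(\mathbf w\cdot\mathbf x<\theta^-)\le28\eta. \tag{4}$$

Next let $\theta$ be visible under $\mu_\omega$. Joined blocks have swap influences below $\gamma\beta$ in absolute value. By lemma 6, exchanging them preserves $\mathbf 1[Z\ge\theta]$ on the whole support of $\mu_\omega$. These exchanges map the support to itself, and they generate all permutations of blocks within classes. By part (a) of the profile, $\mathbf w$ is obtained from $\mathbf w^*$ by such a permutation. Hence
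$$\mathbf 1[\mathbf w\cdot\mathbf x\ge\theta]=\mathbf 1[Z\ge\theta]\quad\text{on the support of }\mu_\omega. \tag{5}$$

Writing $f$ as a constant plus a sum of steps, we have
$$\mathrm E_{\mu_\omega}|f(\mathbf w\cdot\mathbf x)-f(Z)|\le\sum_{-nW<\theta\le nW}\partial f(\theta)\;\mu_\omega\bigl(\mathbf 1[\mathbf w\cdot\mathbf x\ge\theta]\ne\mathbf 1[Z\ge\theta]\bigr).$$
Visible thresholds contribute nothing, by (5). Thresholds with $\theta\ge\theta^+$ or $\theta\le\theta^-$ contribute at most $\gamma+28\eta$, by (4) and $\sum_\theta\partial f(\theta)\le1$. All other thresholds have $\partial f(\theta)<\gamma$ and contribute at most $2nW\gamma$. The total is at most $29\eta$. Adding the discarded mass, the error of $f(\mathbf w\cdot\mathbf x)$ under $D$ is at most $29\eta+6n2^s\eta<\epsilon^2/2$.

*Selection.* For any hypothesis, $\mathrm E(h-\sigma)^2$ equals $\mathrm E(h-c)^2$ plus a constant independent of $h$. Also $\mathrm E(h-c)^2\le err(h,c)$. Rounding activation values to multiples of $\epsilon^2/100$ leaves $2^{\mathrm{poly}(n,1/\epsilon)}$ different $W$-perceptrons. By Hoeffding's inequality, a polynomial sample therefore estimates the squared losses of all $W$-perceptrons to within $\epsilon^2/4$, with probability at least $1-\delta/2$. The returned $h$ then has $\mathrm E(h-c)^2<\epsilon^2$, and the Cauchy–Schwarz inequality gives $err(h,c)<\epsilon$. $\square$

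We can now state the classification.

**Theorem 4** *Assume NP ≠ RP. Fix $W\ge1$ and a class $\mathcal G$ of graphs closed under subgraphs. Then $W$-perceptrons are properly PAC learnable under all strictly positive distributions with a given blocking graph in $\mathcal G$ iff $\mathcal G$ has bounded vertex integrity.*

*In particular, they are properly PAC learnable under strictly positive k-blocking distributions, with given blocking sets of size at most $k$, iff $k\le1$. The same threshold holds for learning ternary perceptrons by table hypotheses.*

**Proof:** If the vertex integrity is bounded, apply theorem 3. Otherwise apply property 2 and theorem 2, noting that ternary perceptrons are $W$-perceptrons. By property 1, the k-blocking distributions correspond to the graphs of maximum degree at most $k$. These have vertex integrity at most 2 when $k\le1$, and they include all disjoint unions of paths when $k\ge2$. The last statement follows from theorem 3 with $W=1$ and from theorem 1. $\square$
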